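\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Rate of Non-Smooth Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local steps are known to save communication in non-smooth convex federated learning when every client's subgradients are bounded, a condition that itself limits data heterogeneity. We determine how much they can save in general. We find the minimax error in high dimension, up to universal constants, for every number of clients, rounds and local steps and every level of noise and heterogeneity. Whenever non-trivial accuracy is possible, it is attained by minibatch SGD or by Scaffold. The lower bound on rounds holds even for arbitrary protocols whose clients know their losses completely, compute without limit, and send messages of any polynomial length.
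\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ clients minimize the average $f$ of their losses $f_1,\dots,f_n$ in $R$ communication rounds, and each client takes $K$ local steps per round. Suppose that the losses are convex, that $f$ is $G$-Lipschitz, and that a minimizer lies within distance $D$ of the starting point. Without local steps, the subgradient method reaches accuracy $\epsilon$ in $\mathcal O(G^2D^2/\epsilon^2)$ rounds. Local training is meant to reduce this number.

\citet{palenzuela} asked whether it does so without assumptions that bound data heterogeneity. Their method, FedMLS, needs $\mathcal O(\sqrt n\,GD/\epsilon)$ rounds when \emph{every} $f_i$ is $G$-Lipschitz. This hypothesis still bounds heterogeneity, because it makes each $f_i-f$ a $2G$-Lipschitz function. They also left open whether standard methods such as Scaffold and FedAvg have non-smooth guarantees. Two older problems concern the same gap. \citet{arjevani} asked what can be gained when non-smooth losses are similar, and \citet{scaman} asked what is possible when only $f$ is assumed Lipschitz. All of these are parts of one question:
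\begin{center}
\emph{Exactly when, and by how much, does local computation help in non-smooth convex FL?}
\end{center}
We answer it in high dimension. Let $\sigma^2$ bound the oracle variance, let $\zeta\in[0,\infty]$ bound the gradient dissimilarity, and put $\bar\zeta=\min\{\zeta,\sqrt n\,G\}$. Up to universal constants, the minimax error over all randomized first-order algorithms is
\begin{equation}\label{eq:rate}
D\cdot\min\Big\{\,G,\quad \frac{G}{\sqrt R}+\frac{\sigma}{\sqrt{nKR}},\quad \frac{\bar\zeta}{R}+\frac{G+\bar\zeta+\sigma}{\sqrt{KR}}\,\Big\}.
\end{equation}
The second expression is the rate of minibatch SGD. We prove that Scaffold attains the third, with a decaying local step size. We also prove that, without a heterogeneity bound, no server optimizer can make FedAvg attain it.

As $K\to\infty$, the rate tends to $D\min\{G/\sqrt R,\bar\zeta/R\}$. Our second main result shows that this limit is not an artifact of the oracle model: it holds for all communication protocols. In particular, with many clients and no heterogeneity bound, no amount of local computation improves on the subgradient method.

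Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the results and proves the upper bounds. Section~\ref{sec:lower} proves the oracle lower bounds, and Section~\ref{sec:protocols} treats arbitrary protocols. We end with limitations and open problems.

\section{Related Works}\label{sec:related}

\noindent\textbf{Smooth losses.}
Scaffold \citep{karimireddy} and Scaffnew \citep{mishchenko} correct client drift with control variates. \citet{woodworth21} found the minimax rate for smooth, identical losses up to logarithmic factors. Recent work treats Hessian similarity \citep{patel,tovmasyan} and interpolation \citep{novoselov}.

\medskip\noindent\textbf{Non-smooth losses with heterogeneity-bounding assumptions.}
When each loss is $G$-Lipschitz, primal--dual methods need $\mathcal O(GD/\epsilon)$ rounds \citep{lan,scaman}. FedMLS obtains the same dependence on $\epsilon$ from the projection-efficient method of \citet{thekumparampil}. Adaptive methods are studied by \citet{wang}. \citet{arjevani} proved an $\Omega(GD/\epsilon)$ bound for algorithms that obey a linear span condition. They noted that rescaling gives $\Omega(\zeta D/\epsilon)$ for similar losses, and asked for an upper bound in that case. They also asked for multi-round lower bounds without a span condition. For identical losses with bounded stochastic subgradients, the rate is of order $1/\sqrt{KR}$ \citep{woodworth18}. That model does not separate $\sigma$ from $G$.

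\medskip\noindent\textbf{Non-smooth losses without heterogeneity-bounding assumptions.}
The closest work is that of \citet{scaman}. Assuming only that $f$ is Lipschitz, they used randomized smoothing \citep{duchi} to obtain $\mathcal O(d^{1/4}GD/\epsilon)$ rounds in dimension $d$. Their lower bound is $\Omega(GD/\epsilon)$, and they left the gap open. \citet{bubeck} proved lower bounds for non-adaptive batches of queries to $f$. These do not cover local steps, which are adaptive. Table~\ref{tab} compares the round complexities.

\begin{table}[ht]
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{lllll}
\toprule
Work & $G$-Lipschitz & Upper bound & Lower bound & Lower bound applies to\\
\midrule
\citet{arjevani} & each $f_i$ & & $\Omega(G/\epsilon)$ & span methods\\
\citet{scaman} & each $f_i$ & $\mathcal O(G/\epsilon)$ & $\Omega(G/\epsilon)$ & span methods\\
\citet{palenzuela} & each $f_i$ & $\mathcal O(\sqrt n\,G/\epsilon)$ & & \\
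\citet{scaman} & only $f$ & $\mathcal O(d^{1/4}G/\epsilon)$ & $\Omega(G/\epsilon)$ & span methods\\
This work, any $\zeta\le\infty$ & only $f$ & \multicolumn{2}{l}{$\Theta(1+\min\{\zeta/\epsilon,\ \sqrt n\,G/\epsilon,\ G^2/\epsilon^2\})$} & all protocols\\
\bottomrule
\end{tabular}}
\caption{Rounds needed for accuracy $\epsilon$ with $D=1$ and enough local steps. Lower bounds are for large $d$.}
\label{tab}
\end{table}

\section{The Minimax Rate}\label{sec:main}

\subsection{Setting and Main Results}

Let $n\ge2$ and $K,R\ge1$, and write $f=\frac1n\sum_i f_i$ and $f^*=\min f$. An instance is \emph{admissible} if the following hold.
\begin{itemize}
\item Each $f_i:\R^d\to\R$ is convex. The average $f$ is $G$-Lipschitz on $\R^d$ and has a minimizer $x^*$ with $\norm{x^*}\le D$.
\item Each $f_i-f$ is $\zeta_i$-Lipschitz, where $\frac1n\sum_i\zeta_i^2\le\zeta^2$. The value $\zeta=\infty$ imposes no condition.
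\item The oracle of client $i$, called at $x$, uses fresh randomness to return a vector $g_i(x)$ with $\E g_i(x)\in\partial f_i(x)$ and $\E\norm{g_i(x)-\E g_i(x)}^2\le\sigma^2$.
\end{itemize}
In each round of an \emph{algorithm}, each client makes $K$ oracle calls. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the client's own earlier answers. The output $\hat x$ is a function of the seed and all answers. Define
\[
\Err=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{admissible instances}}\ \E f(\hat x)-f^*.
\]
Throughout, $c$ and $C$ are positive universal constants whose values may change.

\begin{theorem}\label{thm:main}
For all values of the parameters, $\Err$ lies between $c$ and $C$ times the quantity \eqref{eq:rate}.
\end{theorem}

In a \emph{$B$-bit protocol}, client $i$ knows the whole function $f_i$. In each round, all clients simultaneously broadcast $B$ bits. Each message is an arbitrary function of the client's loss, the earlier rounds and a shared seed. The output is a function of the transcript and the seed.

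\begin{theorem}\label{thm:protocol}
If $d\ge CR^5(R^2+\log(nB))$, then every $B$-bit protocol with $R$ rounds has
\[
\E f(\hat x)-f^*\ge cD\min\{G/\sqrt R,\ \bar\zeta/R\}
\]
on some admissible instance in dimension $d$.
\end{theorem}

The dimension is only logarithmic in $B$, so the theorem covers messages of any length polynomial in $d$.

\begin{corollary}
If $K$ may be chosen freely, the number of rounds needed for expected error $\epsilon$ in high dimension is
$\Theta\big(1+\min\{\zeta D/\epsilon,\ \sqrt n\,GD/\epsilon,\ G^2D^2/\epsilon^2\}\big)$.
\end{corollary}

\begin{remark}
By Theorem~\ref{thm:main}, local steps improve on minibatch SGD by a large factor exactly when both $R\gg\bar\zeta^2/G^2$ and $K\gg1+(\bar\zeta^2+\sigma^2)/G^2$. In that regime, adding clients does not reduce the worst-case effect of noise.
\end{remark}

\subsection{Scaffold for Non-Smooth Losses}

Algorithm~\ref{alg} is Scaffold \citep[Option II]{karimireddy} with full participation and server step size one. We allow the local step size to vary within a round.

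\begin{algorithm}[ht]
\caption{Scaffold with local step sizes $\eta_1\ge\dots\ge\eta_K>0$ and $\tau=\sum_k\eta_k$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_1=0$ and $c_1=\dots=c_n=\bar c=0$.
\FOR{$r=1,\dots,R$}
\STATE Client $i$ sets $y_i=x_r$ and updates $y_i\leftarrow y_i-\eta_k(g_i(y_i)-c_i+\bar c)$ for $k=1,\dots,K$.
\STATE Client $i$ sets $c_i\leftarrow c_i-\bar c+(x_r-y_i)/\tau$.
\STATE The server broadcasts $x_{r+1}=\frac1n\sum_iy_i$ and $\bar c=\frac1n\sum_ic_i$.
\ENDFOR
\STATE \textbf{return} $\hat x=\frac1R\sum_{r=1}^Rx_{r+1}$.
\end{algorithmic}
\end{algorithm}

The analysis uses a primal--dual potential like that of \citet{mishchenko}. The control variates are updated with the \emph{last} local iterates, so the potential telescopes once we bound the loss at those iterates. For this we use the suffix argument of \citet{shamirzhang}. Linear decay is known to remove the logarithm from last-iterate bounds \citep{zamani,defazio}.

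\begin{theorem}\label{thm:scaffold}
Let $\zeta<\infty$, $\tau>0$ and $\eta_k=\frac{2\tau(K+1-k)}{K(K+1)}$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:scaffold}
\E f(\hat x)-f^*\le\frac{D^2}{2\tau R}+\frac{\tau\zeta^2}{2R}+\frac{20\,\tau\big((G+\zeta)^2+\sigma^2\big)}{K}.
\end{equation}
For the best $\tau$, this is at most $\zeta D/R+7(G+\zeta+\sigma)D/\sqrt{KR}$. With constant steps $\eta_k=\tau/K$, inequality \eqref{eq:scaffold} holds with $8+2\ln K$ in place of $20$.
\end{theorem}

\begin{proof}
Give tuples $Y=(y_1,\dots,y_n)$ the inner product $\frac1n\sum_i\ip{y_i}{y_i'}$, and identify a vector $x$ with $(x,\dots,x)$. The function $F(Y)=\frac1n\sum_if_i(y_i)$ is convex and $L$-Lipschitz, where $L=G+\zeta$. Put $V=4(L^2+\sigma^2)$.

Let $\Lambda_r=(c_i-\bar c)_i$ at the start of round $r$. Line 4 makes $c_i$ a convex combination of the client's oracle answers, with weights $\eta_k/\tau$. Hence $\E\norm{\Lambda_r}^2\le L^2+\sigma^2$. Round $r$ runs the stochastic subgradient method on $\Phi=F-\ip{\Lambda_r}{\cdot}$. Both its step directions and the Lipschitz constant of $\Phi$ have second moment at most $V$.

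Let $Y_1=x_r,\dots,Y_{K+1}$ be the iterates of the round. Put
\[
q_k=\E\Phi(Y_k),\qquad \tau_k=\sum_{j=k}^K\eta_j,\qquad S_k=\frac1{\tau_k}\sum_{j=k}^K\eta_jq_j .
\]
Let $U$ be determined before step $k$. Expanding $\norm{Y_{j+1}-U}^2$ for $j\ge k$, and using convexity and $\sum_{j\ge k}\eta_j^2\le\eta_k\tau_k$, gives
\begin{equation}\label{eq:regret}
S_k-\E\Phi(U)\le\frac{\E\norm{Y_k-U}^2-\E\norm{Y_{K+1}-U}^2}{2\tau_k}+\frac{V\eta_k}{2}.
\end{equation}
Taking $U=Y_k$ gives $S_k-q_k\le V\eta_k/2$. So for $k<K$,
\[
S_{k+1}-S_k=\frac{\eta_k}{\tau_{k+1}}(S_k-q_k)\le\frac{V\eta_k^2}{2\tau_{k+1}}.
\]
Also $S_K=q_K$, and $q_{K+1}\le q_K+V\eta_K$ by Cauchy--Schwarz. Now take $k=1$ and $U=x^*$ in \eqref{eq:regret}. Since $\Phi(x^*)=f^*$,
\begin{equation}\label{eq:last}
q_{K+1}-f^*\le\frac{\E\norm{x_r-x^*}^2-\E\norm{Y_{K+1}-x^*}^2}{2\tau}+\delta,
\qquad
\delta=V\Big(\frac{\eta_1}2+\eta_K+\sum_{k<K}\frac{\eta_k^2}{2\tau_{k+1}}\Big).
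\end{equation}
For linear decay, each term of the last sum is at most $2\eta_K$, so $\delta\le5V\tau/K$. For constant steps, $\delta\le(2+\frac12\ln K)V\tau/K$.

Write $Y^{(r)}=Y_{K+1}=x_{r+1}+Z_r$. The components of $Z_r$ sum to zero, and $\Lambda_{r+1}=\Lambda_r-Z_r/\tau$. Therefore
\[
\norm{Y^{(r)}-x^*}^2=\norm{x_{r+1}-x^*}^2+\norm{Z_r}^2,\qquad
-\ip{\Lambda_r}{Y^{(r)}}+\frac{\norm{Z_r}^2}{2\tau}=\frac\tau2\big(\norm{\Lambda_{r+1}}^2-\norm{\Lambda_r}^2\big).
\]
Summing \eqref{eq:last} over the rounds gives
\begin{equation}\label{eq:sum}
\sum_{r=1}^R\big(\E F(Y^{(r)})-f^*\big)+\frac\tau2\E\norm{\Lambda_{R+1}}^2\le\frac{D^2}{2\tau}+R\delta.
\end{equation}
The average $\bar Y$ of the $Y^{(r)}$ equals $\hat x-\tau\Lambda_{R+1}/R$. Convexity of $f$ and the identity $\sum_i(f_i-f)(\hat x)=0$ give
\[
f(\hat x)\le\frac1n\sum_if(\bar y_i)\le F(\bar Y)+\zeta\norm{\bar Y-\hat x}
\le\frac1R\sum_rF(Y^{(r)})+\frac{\tau}{2R}\big(\zeta^2+\norm{\Lambda_{R+1}}^2\big).
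\]
Together with \eqref{eq:sum}, this proves \eqref{eq:scaffold}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Returning $0$ gives the first expression in \eqref{eq:rate}. Running $R$ steps of SGD with batch size $nK$ gives the second. Theorem~\ref{thm:scaffold} gives the third if $\zeta\le\sqrt n\,G$. Suppose then that $\zeta>\sqrt n\,G$. We may assume $R\ge2$, since otherwise the third expression exceeds the first.

Let $\mathcal S_i$ be the set of all subgradients of $f_i$ at all points. For any $p_i\in\mathcal S_i$, the function $f$ has an affine minorant with slope $\frac1n\sum_ip_i$, so this slope has norm at most $G$. Given $p_i,p_i'\in\mathcal S_i$, choose one of the two independently and uniformly for each $i$. The resulting average has variance $\frac1{4n^2}\sum_i\norm{p_i-p_i'}^2$, which must be at most $G^2$. Thus
\[
\frac1n\sum_i\operatorname{diam}(\mathcal S_i)^2\le4nG^2 .
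\]
Use the first round to compute the mean $c_i^0$ of $K$ oracle answers at $0$. Then run Algorithm~\ref{alg} for $R-1$ rounds on the losses $f_i-\ip{c_i^0-\bar c^{\,0}}{\cdot}$, whose average is still $f$. This is the same as initializing the control variates at $c_i^0$.

Let $\xi_i=c_i^0-\E c_i^0$. The $i$th shifted loss differs from $f$ by a function with Lipschitz constant at most $\operatorname{diam}(\mathcal S_i)+2G+\norm{\xi_i-\bar\xi}$. So the new dissimilarity $\zeta'$ satisfies $(\E\zeta'^2)^{1/2}\le4\sqrt n\,G+\sigma/\sqrt K$. Apply \eqref{eq:scaffold} conditionally on the first round, take expectations, and optimize $\tau$.
\end{proof}

\section{The Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

Each construction consists of random convex, positively homogeneous functions $\phi_1,\dots,\phi_n$ with oracles. Let $A$ bound the Lipschitz constant of their average $\phi$, let $A_1$ bound that of each $\phi_i$, and let $A_2^2$ bound the oracle variance. Define
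\begin{equation}\label{eq:scale}
f_i(x)=\mu\big(\phi_i(x)+A(\norm x-D)_+\big),\qquad \mu=\tfrac12\min\{G/A,\ \zeta/A_1,\ \sigma/A_2\}.
\end{equation}
We omit $\zeta/A_1$ if the $\phi_i$ coincide, and $\sigma/A_2$ if the oracles are exact. The scale and the penalty are deterministic, so they reveal nothing about the $\phi_i$.

\begin{lemma}\label{lem:scale}
The instance \eqref{eq:scale} is admissible. Suppose that $\min_{\norm x\le1}\phi(x)\le-2a<0$ always, and that an algorithm's output satisfies $\phi(\hat x)\ge-a\norm{\hat x}$ with probability at least $1/2$. Then its expected error is at least $\mu aD/2$ on some realization of the instance.
\end{lemma}

\begin{proof}
The function $f$ is $2\mu A$-Lipschitz, and $f_i-f$ is $2\mu A_1$-Lipschitz. Projection onto the ball of radius $D$ does not increase $f$, so this ball contains a minimizer. Also $f^*\le-2\mu aD$. Since $a\le A$, the stated event implies $f(\hat x)\ge-\mu aD$.
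\end{proof}

We hide a chain of directions by a random rotation, in the tradition of \citet{nemirovski94} and \citet{woodworth18}. Let $O$ be a Haar-distributed orthogonal $d\times d$ matrix. For a uniform unit vector $w\in\R^m$ and a fixed unit vector $e$, we have $\Pr(\ip we\ge\beta)\le e^{-\beta^2m/2}$ \citep[Lemma 2.2]{ball}.

\begin{lemma}\label{lem:hide}
Fix a subspace $E$ of dimension at most $d/2$ and a unit vector $e\perp E$. Let $x$ be a function of $O|_E$ and of randomness independent of $O$. If $\Pi$ projects onto $(OE)^\perp$, then
$\Pr(|\ip{Oe}{x}|>\beta\norm{\Pi x})\le2e^{-\beta^2d/4}$.
\end{lemma}

\begin{proof}
Given $O|_E$, the vector $Oe$ is uniform on the unit sphere of $(OE)^\perp$.
\end{proof}

Our functions are maxima of ordered pieces. The oracle differentiates the first maximizing piece, with the subgradient of a norm at zero taken to be zero. For each call we specify a \emph{truncated} oracle, and a set of \emph{good} queries on which it agrees with the true oracle. If every query in the run with truncated oracles is good, then by induction that run coincides with the true run. All probabilities below are therefore computed in the truncated run.

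\subsection{The Number of Rounds}

As in \citet{arjevani}, each client will be unable to cross one link in every pair of links of a chain of length $T$. To keep an optimality gap of order $T^{-1/2}$, our clients need slopes of norm about $\sqrt T$. We choose the missing links so that these slopes nearly cancel in the average, whichever pieces are active.

\begin{lemma}\label{lem:signs}
Let $T=2R+1$, and let $M$ be a power of two with $2\le M\le T$. There are signs $s_{j,t}\in\{\pm1\}$, for $j\in[M]$ and $t\in[T]$, with the following properties. Write $s_{j,0}=0$, $h_{j,t}=s_{j,t}-s_{j,t-1}$ and $h_t(I)=\sum_{j\in I}h_{j,t}$.
\begin{enumerate}
\item[(i)] $s_{j,2r}=-s_{j,2r-1}$ for $r\le R$, and $s_{j,T}=-1$.
\item[(ii)] $h_t([M])=0$ for $t<T$, and $h_T([M])=-M$.
\item[(iii)] If $\mathcal P_1,\dots,\mathcal P_T$ are partitions of $[M]$, each refining the previous one, then
$\sum_t\sum_{I\in\mathcal P_t}h_t(I)^2\le CMT$.
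\end{enumerate}
\end{lemma}

\begin{proof}
Draw $s_{j,2r-1}$ independently and uniformly for $j\le M/2$ and $r\le R$. Set $s_{j+M/2,2r-1}=-s_{j,2r-1}$, and define the other signs by (i). Then (ii) holds.

Fix a nonempty $I\subseteq[M]$. The sums $X_r=\sum_{j\in I}s_{j,2r-1}$ are independent, and each is a sum of at most $|I|$ independent signs. Hence $\E\exp(X_r^2/(4|I|))\le\sqrt2$. For an interval $\mathcal R\subseteq[R]$, Markov's inequality gives
\[
\Pr\Big(\sum_{r\in\mathcal R}X_r^2>4|I|(|\mathcal R|+u)\Big)\le e^{-u}.
\]
Take $u=2|I|\ln(eM/|I|)+2\ln T$. Summed over all $I$ and $\mathcal R$, these probabilities total at most $\sum_{m\ge1}e^{-m}<1$. Fix signs for which none of the events occurs. Each $h_t(I)$ is the difference of two consecutive column sums over $I$, and each column sum is $0$, $\pm X_r$ or $-|I|$. So for every nonempty $I$ and every interval $\mathcal T\subseteq[T]$,
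\begin{equation}\label{eq:block}
\sum_{t\in\mathcal T}h_t(I)^2\le C|I|\big(|\mathcal T|+|I|\ln(eM/|I|)+\ln T\big).
\end{equation}

Now fix the partitions. Since they are nested, we can relabel $[M]$ so that all parts are intervals. This preserves \eqref{eq:block}. Split each part $I$ into its maximal dyadic subintervals $J$, and give $J$ the label $l=\lfloor\log_2(|I|/|J|)\rfloor$. Each label occurs at most twice in $I$, so $\sum_J2^{-l/2}\le7$. By Cauchy--Schwarz,
\[
h_t(I)^2\le7\sum_J2^{l/2}h_t(J)^2 .
\]
Let $\mathcal T_{J,l}$ be the set of times at which $J$ occurs with label $l$. This set is an interval. Indeed, $J$ lies in a single part during an initial segment of times, its dyadic parent fails to do so during a final segment, and the part containing $J$ only shrinks. By \eqref{eq:block}, the sum in (iii) is at most
\[
C\sum_J\ \sum_{l:\,2^l|J|\le M}2^{l/2}|J|\big(|\mathcal T_{J,l}|+|J|\ln(eM/|J|)+\ln T\big).
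\]
Since $2^{l/2}|J|\le2^{-l/2}|I|$, the terms containing $|\mathcal T_{J,l}|$ total at most $CMT$. There are $2^q$ dyadic intervals of length $M2^{-q}$, so the other terms total at most
\[
C\sum_{q=0}^{\log_2M}2^{q/2}M\big(M2^{-q}(q+1)+\ln T\big)\le C(M^2+M^{3/2}\ln T)\le CMT.\qedhere
\]
\end{proof}

Let $M$ be the largest power of two not exceeding $\min\{n,T\}$, and put $\Gamma_j=\{t:s_{j,t}=-1\}$. By (i), $\Gamma_j$ contains $T$ and exactly one element of each pair $\{2r-1,2r\}$.

We will define functions $\psi_1,\dots,\psi_M$ with average $\psi$. Each $\psi_j$ is given to $\lfloor n/M\rfloor$ clients, said to be of type $j$, and the remaining clients get zero. Then $\phi=\theta\psi$ for a fixed $\theta\in[1/2,1]$. Both here and in Section~\ref{sec:protocols}, we will verify the hypotheses of Lemma~\ref{lem:scale} with
\begin{equation}\label{eq:params}
A_1=3\sqrt T,\qquad A=C\sqrt{T/M},\qquad a=\frac{\theta}{4\sqrt T}.
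\end{equation}
The resulting error is at least $cD\min\{G\sqrt M,\zeta\}/T\ge cD\min\{G/\sqrt R,\bar\zeta/R\}$.

\begin{proposition}\label{prop:rounds}
If $d\ge CR^2\log(nKR)$, every algorithm has expected error at least $cD\min\{G/\sqrt R,\bar\zeta/R\}$ on some admissible instance with exact oracles.
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_T$ be the first columns of $O$, and let $\beta=1/(4T)$. Define
\begin{align*}
W_p(x)&=\max\{\ip yx:\ \norm y\le1,\ |\ip y{v_u}|\le\beta\text{ for all }u\le p\},\\
\psi_j(x)&=\max_{t\in\Gamma_j}\Big\{\sum_{u\le t}h_{j,u}\ip{v_u}x+2\beta(T-t)W_T(x)\Big\}.
\end{align*}
The function $W_T$ is a homogeneous variant of the wall of \citet{bubeck}. As the subgradient of $W_p$ we use the maximizer $y$ of least norm.

\emph{Lipschitz constants.} Each $\psi_j$ is $3\sqrt T$-Lipschitz. The average $\psi$ is a maximum of linear functions. Choosing the piece $t_j$ for type $j$ gives slopes within distance $1/2$ of $\frac1M\sum_uh_u(I_u)v_u$, where $I_u=\{j:t_j\ge u\}$. Apply Lemma~\ref{lem:signs}(iii) to the partitions formed by $I_u$ and singletons. It bounds these slopes by $C\sqrt{T/M}$.

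\emph{Values.} At $x^\circ=T^{-1/2}\sum_uv_u$ we have $W_T(x^\circ)\le\beta\sqrt T$. The sum in each piece telescopes, so
\[
\psi_j(x^\circ)\le-T^{-1/2}+2\beta^2T^{3/2}=-\tfrac78T^{-1/2}.
\]
On the other hand, choosing $t=T$ for all types and using (ii) gives $\psi(x)\ge-\ip{v_T}x$ for every $x$.

\emph{Information.} For a client of type $j$ in round $r$, let $p$ be the element of $\Gamma_j\cap\{2r-1,2r\}$. Its truncated oracle keeps the pieces $t\le p$ and replaces $W_T$ by $W_p$. Let $\Pi$ project onto $\{v_1,\dots,v_p\}^\perp$. Call $x$ good if $|\ip{v_u}x|\le\beta\norm{\Pi x}$ for all $u>p$.

Let $x$ be good. The least-norm maximizer for $W_p(x)$ lies in the span of $v_1,\dots,v_p$ and $\Pi x$, because projecting onto this span preserves feasibility and the objective. It therefore satisfies the constraints with $u>p$ as well. Hence $W_T$ and $W_p$ have the same value and the same selected subgradient at $x$. This value is at least $\norm{\Pi x}$. So a piece $t>p$ exceeds piece $p$ by at most
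\[
2\beta(t-p)\norm{\Pi x}-2\beta(t-p)W_T(x)\le0,
\]
and the two oracles agree at $x$.

In the truncated run, this client's queries in round $r$ depend on $O$ only through $v_1,\dots,v_p$. The output depends on $O$ only through $v_1,\dots,v_{2R}$. By Lemma~\ref{lem:hide}, all queries are good and $\ip{v_T}{\hat x}\le\beta\norm{\hat x}$, except with probability $2T(nKR+1)e^{-\beta^2d/4}\le1/2$. Lemma~\ref{lem:scale} applies with \eqref{eq:params}.
\end{proof}

\begin{remark}
Let $\zeta=\infty$, let $K$ be polynomial in $d$, and take $n=R$ of order $\sqrt{d/\log d}$. The bound is then of order $(d/\log d)^{1/4}GD/R$. Thus the factor $d^{1/4}$ of \citet{scaman} cannot be replaced by a smaller power of $d$.
\end{remark}

\subsection{The Number of Local Steps}

\begin{proposition}\label{prop:steps}
$\Err\ge cD\min\{G/\sqrt R,\ \bar\zeta/\sqrt{KR}\}$ and $\Err\ge cGD/\sqrt{KR}$.
\end{proposition}

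\begin{proof}
Let $T=R+1$, $N=TK$ and $\beta=N^{-3/2}/8$. Fix mutually orthogonal subspaces $E_1,\dots,E_T$. Each $E_t$ is the orthogonal sum of a line $\R e_t$, with $\norm{e_t}=1$, and of $n$ subspaces $E_{t,i}$ of dimension $K-1$. Choose an orthonormal basis of $\R e_t\oplus E_{t,i}$ whose members all have inner product $-K^{-1/2}$ with $e_t$. List the images of these bases under $O$, in order of $t$, as $u_{i,1},\dots,u_{i,N}$. Put
\[
\phi_i(x)=\max_{l\le N}\big\{\ip{u_{i,l}}x+2\beta(N-l)\norm x\big\}.
\]
We may take $A_1=2$. Any vector $\frac1n\sum_iu_{i,l_i}$ has a component of norm at most $K^{-1/2}$ in the span of the $Oe_t$. The rest of it is an average of $n$ orthogonal vectors of norm at most one. So we may take $A=3/\sqrt{\min\{n,K\}}$. At $T^{-1/2}\sum_tOe_t$, every $\phi_i$ is at most $-\frac34N^{-1/2}$. Set $a=\frac14N^{-1/2}$.

For call $k$ of client $i$ in round $r$, let $p=(r-1)K+k$ and truncate to the pieces $l\le p$. Call $x$ good if $|\ip{u_{i,l}}x|\le\beta\norm x$ for all $l\ge p$. At a good query, no later piece exceeds piece $p$. The query depends on $O$ only through its restriction to $E_1\oplus\dots\oplus E_{r-1}$ and the vectors $u_{i,l}$ with $l<p$. The output depends on $O$ only through its restriction to $E_1\oplus\dots\oplus E_R$.

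For large $d$, Lemma~\ref{lem:hide} shows that with probability at least $1/2$ all queries are good and $\phi_i(\hat x)\ge\ip{u_{i,N}}{\hat x}\ge-\beta\norm{\hat x}$ for all $i$. Lemma~\ref{lem:scale} gives the first bound. The second, which is known \citep{woodworth18}, follows by giving $\phi_1$ to every client and taking $A=2$.
\end{proof}

\subsection{The Noise}

\begin{proposition}\label{prop:noise}
$\Err\ge cD\min\{G/\sqrt R,\ \sigma/\sqrt{KR}\}$ and $\Err\ge cD\min\{G,\ \sigma/\sqrt{nKR}\}$.
\end{proposition}

\begin{proof}
Assume $\sigma>0$. Let $T=R+1$ and $\beta=T^{-3/2}/16$. Let $U_1,\dots,U_T$ be consecutive $d\times q$ blocks of $O$, and let $w_1,\dots,w_T$ be independent uniform unit vectors in $\R^q$. Give every client
\[
\phi(x)=\max_{t\le T}\big\{\tfrac12\norm{U_t^\top x}-\ip{w_t}{U_t^\top x}+2\beta(T-t)\norm x\big\}.
\]
Each call draws independent $\xi_1,\dots,\xi_T\sim\mathcal N(0,\frac{16K}qI_q)$. It returns the subgradient of the first maximizing piece $t$, with $w_t+\xi_t$ in place of $w_t$. We may take $A=2$ and $A_2=4\sqrt K$. At $T^{-1/2}\sum_tU_tw_t$, the value of $\phi$ is at most $-\frac38T^{-1/2}$. Set $a=\frac18T^{-1/2}$.

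In round $r$, truncate to the pieces $t\le r$. Call $x$ good if
\[
\ip{w_r}{U_r^\top x}\le\tfrac12\norm{U_r^\top x}
\qquad\text{and}\qquad
\norm{U_t^\top x}\le\beta\norm x\ \text{ for all }t>r .
\]
At a good query, no later piece exceeds piece $r$.

Consider the first condition for one client in round $r$. Condition on all randomness except $w_r$ and the $K$ copies of $\xi_r$ drawn for this client in this round. The client's answers depend on $w_r$ only through the $K$ vectors $w_r+\xi_r$ and one bit per call, which says whether piece $r$ was selected. So each query equals one of $2^K$ fixed functions of these vectors.

Fix one such function. If its inputs were the vectors $\xi_r$ alone, it would be independent of $w_r$, and it would violate the condition with probability at most $e^{-q/8}$. The likelihood ratio of the true inputs to these pure-noise inputs has second moment $e^{q/16}$. By Cauchy--Schwarz, the true probability is at most $e^{-q/32}$. Choose $q$ so that $nKR\,2^Ke^{-q/32}\le1/4$.

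Now take $d$ large and apply Lemma~\ref{lem:hide} to each column of the $U_t$. Except with probability $1/4$, all queries satisfy the second condition and $\norm{U_T^\top\hat x}\le\beta\norm{\hat x}$. In that case $\phi(\hat x)\ge-a\norm{\hat x}$, and Lemma~\ref{lem:scale} gives the first bound.

The second bound is classical \citep{ny}. Give all clients $\lambda|x-D|$, or give them all $\lambda|x+D|$, on $\R$. Use $\mathcal N(0,\sigma^2)$ noise and $\lambda=\min\{G,\sigma/(2\sqrt{nKR})\}$. The two transcripts have relative entropy at most $2\lambda^2nKR/\sigma^2\le1/2$, hence total variation distance at most $1/2$. The two errors sum to at least $2\lambda D$ at every point, so one expected error is at least $\lambda D/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $Q$ be the third expression in \eqref{eq:rate}. Averaging the five bounds of Propositions~\ref{prop:rounds}, \ref{prop:steps} and~\ref{prop:noise} gives
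\[
\Err\ge cD\big(\min\{G,\sigma/\sqrt{nKR}\}+\min\{G/\sqrt R,Q\}\big).
\]
The sum in parentheses is at least the minimum in \eqref{eq:rate}.
\end{proof}

\subsection{Methods Without Drift Correction}

Call an algorithm \emph{FedAvg-type} if, in each round, each client takes $K$ plain subgradient steps on its own loss with a step size $\eta>0$ fixed for that round. The starting points, the step sizes and the output may depend arbitrarily on earlier rounds. This includes FedAvg with any server optimizer. For $n=2$, $\sigma=0$, $\zeta=\infty$ and $K\ge R$, Scaffold with initialized control variates has error $\mathcal O(GD/R)$. No FedAvg-type algorithm achieves this.

\begin{proposition}\label{prop:fedavg}
Let $n=2$, $\sigma=0$ and $\zeta=\infty$. For every $K$ and $R$ and all large $d$, every FedAvg-type algorithm has expected error at least $cGD/\sqrt R$ on some admissible instance.
\end{proposition}

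\begin{proof}
Let $T=2R+1$, $\beta=T^{-3/2}/8$ and $b=3+16K/\beta$. Let $v_1,\dots,v_T$ be columns of $O$. With one extra coordinate $z$, give the two clients
\[
\phi_\pm(x,z)=\pm bz+\max_{t\le T}\big\{\ip{v_t}x+2\beta(T-t)(\norm x+|z|)\big\}.
\]
Take $A=2$ and $a=\frac14T^{-1/2}$. The average at $(-T^{-1/2}\sum_tv_t,0)$ is at most $-3a$.

Absorb $\mu$ into $\eta$. Counting the penalty in \eqref{eq:scale}, each local step moves $x$ by at most $4\eta$, and moves $z$ in a fixed direction by at least $16K\eta/\beta$. So all but at most one of a client's queries in round $r$ satisfy $\beta|z|\ge8K\eta$. Truncate these to $t\le2r-1$, and truncate the exceptional query to $t\le2r$.

The starting point $x_0$ depends on $O$ only through $v_1,\dots,v_{2r-2}$. By Lemma~\ref{lem:hide}, with high probability $|\ip{v_t}{x_0}|\le\beta\norm{x_0}$ for $t\ge2r-1$. For those $t$, every non-exceptional query then has
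\[
|\ip{v_t}x|\le\beta\norm x+8K\eta\le\beta(\norm x+|z|),
\]
so no later piece exceeds piece $2r-1$. The exceptional query depends on $O$ only through $v_1,\dots,v_{2r-1}$. With high probability it has $|\ip{v_t}x|\le\beta\norm x$ for $t\ge2r$, so no later piece exceeds piece $2r$. Finally, the output depends on $O$ only through $v_1,\dots,v_{2R}$, so with high probability its last piece is at least $-\beta\norm{\hat x}$. Apply Lemma~\ref{lem:scale}.
\end{proof}

\section{Unlimited Local Computation}\label{sec:protocols}

A client that knows the function $\psi_j$ of Proposition~\ref{prop:rounds} is no longer confined to a prefix of the chain. To prove Theorem~\ref{thm:protocol}, we hide the chain as one path in a tree. Each link is known to half of the types, so the clients' inputs overlap. We therefore need a number-on-the-forehead lower bound.

\subsection{Pointer Jumping}

Take the complete $N$-ary tree with levels $1,\dots,k+1$, where $k\ge2$. For $t\le k$, the layer $\pi_t$ assigns an independent uniform child to each node at level $t$. The \emph{true path} starts at the root $\nu_1$ and has $\nu_{t+1}=\pi_t(\nu_t)$.

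There are $k$ players, and player $t$ sees every layer except $\pi_t$. Players $1,\dots,k-1$ broadcast $b$ bits each, in this order. Then player $k$ guesses $\nu_{k+1}$. The next lemma and its proof adapt the theorem of \citet{viola} to a small success probability.

\begin{lemma}\label{lem:pj}
Let $\lambda\ge1$ and $\bar\lambda=3(\lambda+k)$. If $N\ge8kb\cdot2^{k(\bar\lambda+2)}$, the guess is correct with probability less than $2^{-\lambda}$.
\end{lemma}

\begin{proof}
Suppose not, and fix the players' randomness. In a \emph{$(t,m)$-game}, $m$ distinct nodes at level $t$ are fixed. Only the players and layers $t,\dots,k$ take part, and player $k$ must name the leaf reached from each of the $m$ nodes.

Put $\kappa=k/(k-1)$, $\lambda_1=\lambda$ and $\lambda_{t+1}=\kappa\lambda_t+1$. Since $\kappa^{k-1}<3$, we have $\lambda_t\le\bar\lambda$ for $t\le k$. We claim that for every $t\le k$, some $(t,m)$-game can be won with probability at least $2^{-\lambda_tm}$, using messages of a fixed length at most $\kappa^{t-1}bm$. This holds for $t=1$. For $t=k$ it is a contradiction, since the only player does not see $\pi_k$ and wins with probability at most $N^{-m}$.

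Assume the claim for some $t<k$. Let $s=8kb$ and $Z=(\pi_{t+1},\dots,\pi_k)$. Run the strategy on $s$ independent copies of $\pi_t$ with the same $Z$. By Jensen's inequality, all runs succeed with probability at least $2^{-\lambda_tms}$.

The copies select $ms$ children of the fixed nodes. When these are revealed one at a time, each repeats an earlier one with conditional probability at most $s/N$. So the probability of at least $ms/k$ repeats is at most
\[
2^{ms}(s/N)^{ms/k}\le\tfrac12\,2^{-\lambda_tms}.
\]
We can therefore fix the copies so that they select at least $m'=ms/\kappa$ distinct children, and all runs succeed with probability at least $\frac122^{-\lambda_tms}$ over $Z$.

The message of player $t$ depends only on $Z$, so it is the same in all runs. It has at most $3bm$ bits. Hard-wire its most favorable value, at the cost of a factor $2^{-3bm}$ in probability. The other players can now simulate all $s$ runs with messages of length at most $\kappa^{t-1}bms=\kappa^tbm'$. They win a $(t+1,m')$-game with probability at least
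\[
2^{-\lambda_tms-3bm-1}\ge2^{-\lambda_{t+1}m'},
\]
because $m'=8(k-1)bm\ge3bm+1$.
\end{proof}

\subsection{From Protocols to Pointer Jumping}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Use $T=2R+1$ and the quantities $M$, $h_{j,t}$ and $\Gamma_j$ defined with Lemma~\ref{lem:signs}. Take the smallest $N$ allowed by Lemma~\ref{lem:pj} for $k=2R$, $b=nB$ and $\lambda=\log_2(64T)$. Then $\log N\le C(R^2+\log(nB))$.

Let $\beta=1/(32T^2)$. Fix a unit vector $v_\omega\in\R^d$ for each node $\omega$, with $|\ip{v_\omega}{v_{\omega'}}|\le\beta$ for $\omega\ne\omega'$. Random unit vectors have this property with positive probability when $d\ge C\beta^{-2}T\log N$, which our hypothesis ensures. For any coefficients $\alpha_\omega$,
\begin{equation}\label{eq:near}
\Big\|\sum_\omega\alpha_\omega v_\omega\Big\|^2\le\norm\alpha_2^2+\beta\norm\alpha_1^2 .
\end{equation}
Call a root-to-leaf path $(\omega_1,\dots,\omega_T)$ \emph{$j$-consistent} if $\omega_{t+1}=\pi_t(\omega_t)$ for every $t\notin\Gamma_j$. Define
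\[
\psi_j(x)=\max_{j\text{-consistent paths}}\ \sum_{t=1}^Th_{j,t}\ip{v_{\omega_t}}x .
\]
This function does not depend on the layers $\pi_t$ with $t\in\Gamma_j$.

\emph{Lipschitz constants.} By \eqref{eq:near}, each $\psi_j$ is $3\sqrt T$-Lipschitz. Choose one path for each type, and let $\mathcal P_t$ group the types by their node at level $t$. Paths in a tree never rejoin, so each $\mathcal P_t$ refines the previous partition. The corresponding slope of $\psi$ has coefficients $h_t(I)/M$ for $I\in\mathcal P_t$, and their absolute values sum to at most $2T$. By Lemma~\ref{lem:signs}(iii) and \eqref{eq:near}, $\psi$ is $C\sqrt{T/M}$-Lipschitz.

\emph{Values.} Let $z=\sum_tv_{\nu_t}$, so that $\norm z\le\sqrt{2T}$. The last level $p$ at which a $j$-consistent path agrees with the true path belongs to $\Gamma_j$. The value of that path at $z$ is therefore at most $s_{j,p}+2\beta T^2=-15/16$. Hence $\min_{\norm x\le1}\phi(x)\le-2a$, with $a$ as in \eqref{eq:params}. The true path is $j$-consistent for every $j$, so Lemma~\ref{lem:signs}(ii) gives $\psi(x)\ge-\ip{v_{\nu_T}}x$.

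\emph{Information.} Suppose that $\phi(\hat x)<-a\norm{\hat x}$ with probability greater than $1/2$. On this event, $\nu_T$ belongs to the list of leaves $\omega$ with $\ip{v_\omega}{\hat x}>\norm{\hat x}/(4\sqrt T)$. If the list has $m$ members, \eqref{eq:near} gives $m^2/(16T)\le m+\beta m^2$, so $m\le32T$. A uniformly chosen member of the list thus equals $\nu_T$ with probability at least $1/(64T)=2^{-\lambda}$.

The players of Lemma~\ref{lem:pj} can simulate the protocol. Player $t\in\{2r-1,2r\}$ produces the round-$r$ messages of all clients whose type $j$ has $t\in\Gamma_j$. It can do so because it knows their losses and the transcript of the earlier rounds. Player $2r-1$ also handles the clients with $\phi_i=0$. Every client is covered, and each player needs at most $nB$ bits. Player $2R$ then knows the whole transcript, computes $\hat x$, and guesses from the list. This contradicts Lemma~\ref{lem:pj}.

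So the hypotheses of Lemma~\ref{lem:scale} hold with \eqref{eq:params}. Its proof uses only the distribution of the output, so it applies to protocols, and the theorem follows.
\end{proof}

\section{Conclusions and Future Directions}

We determined the minimax rate of non-smooth convex FL up to universal constants. Whenever local steps improve on minibatch SGD, Scaffold achieves the full improvement. With at least $G^2D^2/\epsilon^2$ clients and no heterogeneity bound, no protocol with polynomial-length messages reduces the number of rounds by more than a constant factor.

The lower bounds need high dimension, and we have not optimized the dimension in Theorem~\ref{thm:protocol}. We assumed full participation, and we did not analyze Scaffnew. Finally, Proposition~\ref{prop:fedavg} uses very dissimilar clients. It remains open whether some server optimizer lets FedAvg beat the rate $GD/\sqrt R$ when every loss is $G$-Lipschitz.

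\end{document}
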